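# Optimal and Efficient Combinatorial Bandits: Matching Exponential Weights with a Linear Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial combinatorial bandit problem, where in each round the learner picks one of $N$ feasible vectors in $\mathbb R^d$ and observes only its total reward. Exponential weights attains the minimax regret $\widetilde O(\sqrt{dT\log N})$. However, it must sample from a Gibbs distribution over the feasible set, which can be NP-hard even when linear optimization is easy. For general action sets, the best known regret in polynomial time is $\widetilde O(d\sqrt T)$.

We close this gap with the FTPL.Inflate algorithm. For every action set, it has regret $\widetilde O(\sqrt{dT\log N})$, runs in $\mathrm{poly}(d,T)$ time, and accesses the set only through a linear optimization oracle. For actions made of at most $m$ out of $A$ arms, this is the optimal rate $\widetilde O(m^{3/2}\sqrt{AT})$, in place of $\widetilde O(mA\sqrt T)$. Given a context simulator, the same algorithm is near-optimal for contextual combinatorial bandits and semi-bandits with adversarial linear rewards.

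## 1 Introduction

Combinatorial bandits model repeated decisions that are built from many basic arms. A route is a set of road segments, a schedule is a matching, and a recommendation page is a set of item–position pairs. Often the learner sees only the total reward of its choice, such as the travel time of the whole route, and the rewards change unpredictably.

Formally, we are given a set $\mathcal S\subset\mathbb R^d$ of $N$ actions. In round $t$, an adversary picks a hidden vector $r_t$, and the learner picks $s_t\in\mathcal S$ and observes $\langle r_t,s_t\rangle\in[-1,1]$. The learner competes with the best fixed action over $T$ rounds. The set is too large to list, so it is accessed through an oracle that solves $\max_{s\in\mathcal S}\langle\theta,s\rangle$.

A central question is whether this oracle suffices for optimal learning. Qin and Zhang (2026) show that it does, together with a regression oracle, for contextual problems with stochastic realizable rewards and per-arm feedback. With adversarial rewards and total-reward feedback, optimality and efficiency have been achieved together only for special action sets. Exponential weights over $\mathcal S$ has regret $O(\sqrt{dT\log N})$ (Cesa-Bianchi and Lugosi, 2012; Bubeck et al., 2012). General polynomial-time algorithms work over the convex hull of $\mathcal S$ and pay $\widetilde O(d\sqrt T)$ (Hazan and Karnin, 2016; Ito et al., 2020). The gap is large when actions are small subsets of many arms.

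Implementing exponential weights faster cannot close the gap in general. Let $\mathcal S$ contain the vectors $\mathbf 1_C/|C|$ for the simple cycles $C$ of a directed graph. Linear optimization is the optimal mean cycle problem, which takes polynomial time (Karp, 1978). The first round of exponential weights requires a uniformly random cycle, which cannot be generated in polynomial time unless NP = RP (Jerrum et al., 1986).

**Our contributions.** We propose FTPL.Inflate, a follow-the-perturbed-leader algorithm with an adaptive Gaussian perturbation.

- It achieves regret $\widetilde O(\sqrt{dT\log N})$ in polynomial time for every action set with a linear optimization oracle (Corollary 2). To our knowledge, it is the first algorithm to do so. The result covers, for example, perfect matchings in arbitrary graphs and common bases of two matroids.
- The same theorem handles i.i.d. contexts that can be simulated. With $d$-dimensional arm features and adversarial linear rewards, the regret is $\widetilde O(m^{3/2}\sqrt{dT})$ under full-bandit feedback and $\widetilde O(m\sqrt{dT})$ under semi-bandit feedback. Both rates are optimal up to logarithmic factors.

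The analysis exchanges the usual roles of $d$ and $\log N$. Exponential weights pays $\log N$ for regularization and $d$ for variance. We pay $\widetilde O(d)$ for regularization and $\widetilde O(\log N)$ for variance. This is possible because a leader that takes only $N$ values carries at most $\log N$ nats of information about the perturbation that selected it.

**Table 1.** Regret for a fixed action set with total rewards in $[-1,1]$, up to logarithmic factors in $d$ and $T$.

| Algorithm | Action set | Time $\mathrm{poly}(d,T)$ | Regret |
|---|---|---|---|
| Bubeck et al. (2012) | General | No | $\sqrt{dT\log N}$ |
| Ito et al. (2019) | General | Yes | $d^{3/2}\sqrt T$ |
| Hazan and Karnin (2016); Ito et al. (2020) | General | Yes | $d\sqrt T$ |
| Maiti et al. (2025) | Paths in a DAG | Yes | $\sqrt{dT\log N}$ |
| FTPL.Inflate (this paper) | General | Yes | $\sqrt{dT\log N}$ |

## 2 Related Work

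**Combinatorial bandits with full-bandit feedback.** Awerbuch and Kleinberg (2004) introduced barycentric spanners and obtained $\mathrm{poly}(d)\,T^{2/3}$ regret from an optimization oracle. Dani et al. (2007) reached $\sqrt T$ regret, and Abernethy et al. (2008) did so efficiently with self-concordant barriers. Cesa-Bianchi and Lugosi (2012) analyzed exponential weights for combinatorial sets and treated its sampling step case by case. For actions with $m$ of $A$ arms, the minimax regret is $\widetilde\Theta(m^{3/2}\sqrt{AT})$ (Audibert et al., 2014; Cohen et al., 2017). Maiti et al. (2025) attain the rate of exponential weights efficiently for paths in a directed acyclic graph (DAG). Their bound holds with high probability, whereas ours holds in expectation.

**Contextual problems.** Neu and Olkhovskaya (2020) studied adversarial linear rewards with i.i.d. contexts, and Zierahn et al. (2023) extended the model to combinatorial actions. With a context simulator, Dai et al. (2023) obtain $\widetilde O(\sqrt{dT\log N})$ regret by keeping a weight for every available action. Van Erven et al. (2025) use only linear optimization. They obtain $\widetilde O(d\sqrt T)$ regret with a simulator and $\widetilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log N}\})$ without one. As in their work and that of Hanna et al. (2023), we represent a policy by its mean feature vector.

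The semi-bandit result of Qin and Zhang (2026) is incomparable to ours: it allows adversarial contexts and nonlinear models, but requires a fixed mean reward function. Banihashem and Hajiaghayi (2026) obtain oracle-efficient $\sqrt T$ regret for adversarial contextual bandits with a policy class and a small number of actions.

**Techniques.** Follow-the-perturbed-leader is due to Hannan (1957) and Kalai and Vempala (2005). We use the smoothed potential and its Hessian formula from Abernethy et al. (2014). Lévy et al. (2025) design perturbations that imitate self-concordant barriers on the ball and the hypercube. Our estimator starts from the one-point gradient estimator of Flaxman et al. (2005). We shorten it using the Gaussian level-one inequality (see Talagrand, 1996), whose information-theoretic form appears in Russo and Zou (2016). Counting updates by the growth of a determinant is standard (Awerbuch and Kleinberg, 2004; Abbasi-Yadkori et al., 2011). The new ingredients are the rule for growing the perturbation and the compression step that replaces $d$ by $\log N$.

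## 3 Preliminaries

**Basic notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. The Frobenius projection of $X$ onto the symmetric positive semidefinite matrices is $[X]_+$. The notation $\widetilde O$ hides polylogarithmic factors in $d,T,D$ and $A$, but never $\log N$. Running times count oracle calls and real arithmetic operations, with Gaussian sampling and eigendecomposition treated as exact. All maps are assumed measurable.

**Contextual combinatorial bandits.** We use one model for all applications. Contexts are drawn from a distribution $\mathcal D$. Each context $x$ has an action set $\mathcal S_x\subset\mathbb R^d$. We are given a class $\Pi$ of policies, each satisfying $\pi(x)\in\mathcal S_x$. A fixed action set is the case of a single context.

**Assumption 1 (Boundedness).** There are known $N\ge2$ and $D\ge1$ such that, for all $x$, $s\in\mathcal S_x$ and $t$,
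$$|\mathcal S_x|\le N,\qquad \|s\|\le1,\qquad \|r_t\|\le D,\qquad |\langle r_t,s\rangle|\le1 .$$

**Assumption 2 (Optimization oracle and simulator).** Given $\theta\in\mathbb R^d$, the learner can obtain a policy
$$\pi_\theta\in\arg\max_{\pi\in\Pi}\ \mathbb E_{x\sim\mathcal D}\langle\theta,\pi(x)\rangle,$$
and can sample $\pi_\theta(x)$ for a fresh $x\sim\mathcal D$.

When $\Pi$ contains all policies, $\pi_\theta(x)$ is one linear optimization over $\mathcal S_x$. For a fixed action set, no simulator is needed. In that case the two norm bounds can always be arranged with $D=2d$ (Appendix B).

**Interaction protocol.** At each round $t=1,\dots,T$:

1. the adversary picks $r_t$, possibly depending on earlier rounds;
2. the learner picks $\pi_t\in\Pi$, and an independent context $x_t\sim\mathcal D$ is drawn;
3. the learner observes $s_t=\pi_t(x_t)$ and a reward $y_t\in[-1,1]$ whose conditional mean, given everything so far, is $\langle r_t,s_t\rangle$.

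The goal is to minimize the pseudo-regret
$$\mathrm{Regret}(T)=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\langle r_t,\pi(x_t)-s_t\rangle .$$
For a fixed action set and an oblivious adversary, this is the expected regret against the best action in hindsight.

**Running examples.** Each action below has at most $m$ components. We divide total rewards by $m$ to fit the model, so regret in the original units is $m\cdot\mathrm{Regret}(T)$.

- *Combinatorial bandits.* Actions are feasible subsets of $A$ arms, each arm has a reward in $[0,1]$, and only the sum is observed. Dividing incidence vectors and reward vectors by $\sqrt m$ gives $d=A$, $D=\sqrt A$ and $N\le(A+1)^m$.
- *Contextual combinatorial bandits.* Arm $a$ has a feature $\phi(x,a)$ in the unit ball of $\mathbb R^d$ and a reward in $[-1,1]$ with mean $\langle r_t,\phi(x,a)\rangle$. A feasible subset $S$ is represented by $\frac1m\sum_{a\in S}\phi(x,a)$. Again $N\le(A+1)^m$.
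- *Contextual combinatorial semi-bandits.* Now the reward of each selected arm is observed. Append a uniform index $j\in\{1,\dots,m\}$ to the context. A policy selects a subset using $x$ only, and $\pi(x,j)$ is the feature of its $j$-th arm, or zero if there is none. Let $y_t$ be that arm's reward. The oracle is unchanged, and $N\le A+1$.

## 4 Proposed Algorithm

FTPL.Inflate (Algorithm 1) maintains a cumulative reward estimate $\theta$ and a perturbation covariance $\Sigma$. We always write $B=\Sigma^{1/2}$. A *draw* is a pair $(g,s)$ with
$$g\sim\mathcal N(0,I),\qquad s=\pi_{\theta+Bg}(x),$$
where $x\sim\mathcal D$ is independent of $g$. The algorithm has one tuning parameter $\lambda$ and uses the constants
$$\Gamma=4dDT,\qquad \iota=\log\Gamma,\qquad \rho^2=2\log N+20\iota,\qquad \kappa=\Gamma^{-5},\qquad n=\lceil\Gamma^{18}\rceil .$$

> **Algorithm 1: FTPL.Inflate**
>
> Set $\theta=0$ and $\Sigma=I$. For each round $t=1,\dots,T$:
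>
> 1. **Test.** Simulate $n$ fresh draws $(g^i,s^i)$ and set
> $$\widehat M=\Big[\frac1n\sum_{i=1}^n g^i(Bs^i)^\top\Big]_++\kappa\Sigma .$$
> 2. **Inflate.** If $\widehat M$ has a unit eigenvector $w$ with eigenvalue below $\lambda$, set $\Sigma\leftarrow\Sigma+\rho^{-2}(Bw)(Bw)^\top$ and return to Step 1.
> 3. **Play.** Sample $g_t\sim\mathcal N(0,I)$, play $\pi_{\theta+Bg_t}$, and observe $s_t$ and $y_t$.
> 4. **Compress.** Form a new list of $n$ draws: put $(g_t,s_t)$ at a uniformly random position $k$, and fill the other positions with fresh simulated draws. Using only this list, solve the convex program
> $$\min_{\|u^1\|,\dots,\|u^n\|\le\rho}\ \Big\|\frac1n\sum_{i=1}^n(u^i-g^i)(s^i)^\top\Big\|_F \tag{1}$$
> to additive accuracy $\Gamma^{-5}$.
> 5. **Update.** Set $\hat r_t=y_t\,B\widehat M^{-1}u^k$ and $\theta\leftarrow\theta+\hat r_t$.

**Inflation.** The matrix $\widehat M$ measures how strongly the leader responds to the perturbation. Where the response is weak, reward estimates are unreliable. Extra noise is also cheap in those directions, so the algorithm adds it there. The ridge term $\kappa\Sigma$ stops the process in directions where the action set is flat.

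**Compression.** The vector $g_t$ has length about $\sqrt d$, but the estimator needs only its correlation with $s_t$. Program (1) looks for vectors of length at most $\rho$ that have the same correlation.

### 4.1 Regret Analysis of FTPL.Inflate

**Theorem 1 (Total regret bound).** Suppose Assumptions 1 and 2 hold and $\rho^2\le\lambda\le T/(d\iota)$. Then FTPL.Inflate runs in $\mathrm{poly}(d,D,T)$ time and satisfies
$$\mathrm{Regret}(T)\le48\,d\iota\lambda+\frac{2\rho^2}{\lambda}\,\mathbb E\sum_{t=1}^Ty_t^2+\sqrt d+28 .$$

Choosing $\lambda=\rho\sqrt{T/(d\iota)}$ gives our main result.

**Corollary 2.** Under Assumptions 1 and 2, for every $T$, there is a $\mathrm{poly}(d,D,T)$-time algorithm with
$$\mathrm{Regret}(T)\le51\sqrt{dT\iota\,(2\log N+20\iota)}=\widetilde O\big(\sqrt{dT\log N}\big).$$
In particular, let $\mathcal S\subset\mathbb R^d$ be any set of at most $N$ actions with a linear optimization oracle, and suppose $|\langle r_t,s\rangle|\le1$ on $\mathcal S$. Then this regret is achieved in $\mathrm{poly}(d,T)$ time with $\iota=O(\log(2dT))$.

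The bound has no lower-order term, so it is sublinear once $T$ exceeds $d\log N$ by logarithmic factors. In the original units of the running examples, it gives:

- *Combinatorial bandits:* $\widetilde O(m\sqrt{AT\log|\mathcal S|})\le\widetilde O(m^{3/2}\sqrt{AT})$.
- *Contextual combinatorial bandits:* $\widetilde O(m^{3/2}\sqrt{dT})$.
- *Contextual combinatorial semi-bandits:* $\widetilde O(m\sqrt{dT})$.

The last two bounds depend only logarithmically on the number of arms and need no eigenvalue condition on the features.

**Extension: small losses.** Theorem 1 also improves the dimension dependence of the $\widetilde O(d\sqrt{L^\star})$ bound of Ito et al. (2020), when a bound on the optimal loss is known.

**Corollary 3.** Suppose also that $y_t\in[-1,0]$ and that some policy has expected total loss at most a known $L^\star\le T$. Then regret $\widetilde O(\sqrt{dL^\star\log N}+d\log N)$ is achieved in polynomial time.

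### 4.2 Proof sketch of Theorem 1

We ignore sampling errors and the ridge term here. Appendix A gives the full proof. Define
$$h(\theta)=\max_{\pi\in\Pi}\mathbb E\langle\theta,\pi(x)\rangle,\qquad G(\theta,\Sigma)=\mathbb E\,h(\theta+Bg),\qquad M=B\,\nabla^2_\theta G\,B .$$
The gradient of $G$ is the mean action of the learner. The regret is therefore controlled by the increase of $G$ under inflations and by the second-order terms of the updates.

Gaussian integration by parts gives $M=\mathbb E[g(Bs)^\top]$. So Step 1 estimates $M$, and $y_tBM^{-1}g_t$ is unbiased for $r_t$.

An inflation along $Bw$ raises $G$ by about $\rho^{-2}w^\top Mw\le\rho^{-2}\lambda$. It raises $\log\det\Sigma$ by about $\rho^{-2}$. Since $\log\det\Sigma=O(d\iota)$, all inflations together cost $O(d\iota\lambda)$.

After inflation we have $M\succeq\lambda I$. An update $y_tBM^{-1}u$ then has second-order term about $y_t^2u^\top M^{-1}u\le y_t^2\|u\|^2/\lambda$. Taking $u=g_t$ would give regret $\widetilde O(d\sqrt T)$. The improvement comes from the following fact.

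**Observation.** The vector $\mathbb E[g\mid x,s]$ has the same correlation with $s$ as $g$ does. Given $x$, the action $s$ takes at most $N$ values, so this vector typically has squared length $O(\log N)$, whatever the dimension.

We never compute this conditional expectation. Its existence shows that program (1) has value close to zero, and any near-optimal solution serves equally well. The updates then cost $O(T\rho^2/\lambda)$ in total.

## 5 Lower Bound

The matching lower bounds are known. We recall them to make the sense of optimality precise.

**Theorem 4 (Cohen et al., 2017).** Split $A$ arms into $m$ equal groups of at least two arms, and let an action select one arm from each group. For all sufficiently large $T$, every algorithm with full-bandit feedback has expected regret $\widetilde\Omega(m^{3/2}\sqrt{AT})$ on some sequence of arm rewards in $[0,1]$.

**Minimax optimality.** Let $2\le d\le N\le2^d$. Apply Theorem 4 with $m=\min\{\lfloor\log N/\log d\rfloor,\lfloor d/2\rfloor\}$ groups of $\lfloor d/m\rfloor$ arms. There are at most $d^m\le N$ actions and at least $d/2$ arms. After dividing rewards by $m$, the lower bound is $\widetilde\Omega(\sqrt{mdT})=\widetilde\Omega(\sqrt{dT\log N})$. Thus Corollary 2 is optimal up to logarithmic factors, even among algorithms with unlimited computation.

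Theorem 4 also matches our first running example, and the second when $A\ge d\ge2m$. For the third, let $A\ge md$, take $d$ disjoint feasible sets of $m$ arms, and give all arms in the $j$-th set the feature $e_j$ and the same reward. This is a $d$-armed bandit scaled by $m$, whose regret is $\Omega(m\sqrt{dT})$ for $T\ge d\ge2$ (Auer et al., 2002).

**Limitations.** The running time is a polynomial of high degree, which we have not tried to reduce. The contextual results need a simulator. We leave open whether the same rate can be achieved efficiently with high probability against an adaptive adversary.

## Appendix A. Regret Guarantee of FTPL.Inflate

Throughout this appendix, $\rho^2\le\lambda\le T/(d\iota)$. Since $\Gamma\ge4$, we have $\iota>1$ and $20<\rho^2\le\lambda\le T$. The covariance only increases, so $\Sigma\succeq I$ at all times.

Let $z(\pi)=\mathbb E\,\pi(x)$, and let $P$ be the closed convex hull of $\{z(\pi):\pi\in\Pi\}$. Every $z\in P$ satisfies $\|z\|\le1$ and $|\langle r_t,z\rangle|\le1$. The function $h(\theta)=\max_{z\in P}\langle\theta,z\rangle$ is convex and 1-Lipschitz. Hence $G$ is smooth and convex in $\theta$, and $M\succeq0$. All gradients are taken in $\theta$.

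### A.1 Lemmas about the potential

**Lemma 5 (Derivatives).** A draw $(g,s)$ satisfies $\mathbb E[s]=\nabla G(\theta,\Sigma)\in P$ and $\mathbb E[gs^\top]=MB^{-1}$.

*Proof.* The vector $z(\pi_\xi)$ is a subgradient of $h$ at $\xi$, and $h$ is differentiable almost everywhere. Therefore $\mathbb E[s\mid g]=\nabla h(\theta+Bg)$ almost surely, which gives the first claim.

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Differentiating $\nabla G=\int\nabla h(\xi)\,\varphi_\Sigma(\xi-\theta)\,d\xi$ gives $\nabla^2G=B^{-1}\mathbb E[gs^\top]$. The second claim follows from $M=B\,\nabla^2G\,B$. ∎

**Lemma 6 (Number of inflations).** On every run there are at most $24d\iota\rho^2$ inflations and at most $25T$ tests. At all times,
$$\|B\|\le5\sqrt{T/\kappa}\le\Gamma^4 .$$

*Proof.* An inflation multiplies $\det\Sigma$ by $1+\rho^{-2}\ge e^{1/(2\rho^2)}$. Since $\kappa\|Bw\|^2\le w^\top\widehat Mw<\lambda$, it increases $\operatorname{tr}\Sigma$ by at most $\lambda/(\kappa\rho^2)$.

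Suppose $J$ inflations have occurred, and put $c=J/(d\rho^2)$. The inequality $(\det\Sigma)^{1/d}\le\operatorname{tr}\Sigma/d$ gives
$$e^{c/2}\le1+\frac{c\lambda}{\kappa}\le\frac{\lambda}{\kappa}(1+c)\le\frac{4\lambda}{\kappa}e^{c/4}\le\Gamma^6e^{c/4}.$$
So $c\le24\iota$, and $J\le24d\iota\rho^2\le24T$.

Each test is followed by one inflation or one play, so there are at most $25T$ tests. Finally,
$$\|B\|^2\le\operatorname{tr}\Sigma\le d+24d\iota\lambda/\kappa\le25T/\kappa\le\Gamma^8. \qquad ∎$$

For each test, define its error $\Delta=\widehat M-\kappa\Sigma-M$. By Lemma 5, the matrices averaged in Step 1 have mean $M$. Their expected squared Frobenius norm is at most $d\|B\|^2$. Since $M\succeq0$, the projection does not increase the error. Thus, given the history before the test,
$$\mathbb E\|\Delta\|\le\|B\|\sqrt{d/n}\le\sqrt d\,\Gamma^{-5}.$$
Let $\mathcal E$ be the sum of $\|\Delta\|$ over all tests. By Lemma 6,
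$$\mathbb E\,\mathcal E\le25T\sqrt d\,\Gamma^{-5}. \tag{2}$$
We will also use $M\preceq\widehat M+\|\Delta\|I$, which follows from the definition of $\Delta$.

**Lemma 7 (Local smoothness).** Suppose $\|B\|\le\Gamma^4$. Let $w$ be a unit vector, and put $v=Bw$ and $K=3w^\top Mw+1$. Then:

1. $G(\theta,\Sigma+\rho^{-2}vv^\top)\le G(\theta,\Sigma)+K/(2\rho^2)$.
2. For $0\le a\le1/\rho$, we have $G(\theta+av,\Sigma)\le G(\theta,\Sigma)+a\langle\nabla G(\theta,\Sigma),v\rangle+a^2K/2$.

*Proof.* Write $g=g_\perp+\zeta w$, where $\zeta\sim\mathcal N(0,1)$ is independent of $g_\perp$. The function
$$\psi(\xi)=\mathbb E\,h(\theta+Bg_\perp+\xi v),\qquad \xi\in\mathbb R,$$
is convex and $\|v\|$-Lipschitz. Its distributional second derivative is therefore a nonnegative measure $\nu$ of total mass at most $2\Gamma^4$.

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau)$, and define
$$F(a,\tau)=G\big(\theta+av,\ \Sigma+(\tau-1)vv^\top\big)=\int\psi(\xi)\,\varphi_\tau(\xi-a)\,d\xi .$$
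The heat equation and integration by parts give
$$2\,\partial_\tau F=\partial_a^2F=\int\varphi_\tau(\xi-a)\,\nu(d\xi).$$
At $(a,\tau)=(0,1)$, this quantity equals $v^\top\nabla^2G\,v=w^\top Mw$.

Consider the two segments $\{a=0,\ 1\le\tau\le1+\rho^{-2}\}$ and $\{0\le a\le1/\rho,\ \tau=1\}$.

- If $|\xi|\le\rho$, the ratio $\varphi_\tau(\xi-a)/\varphi_1(\xi)$ is at most $e^{\xi^2(\tau-1)/2}\le e^{1/2}$ on the first segment. On the second it is at most $e^{a\xi}\le e$.
- If $|\xi|>\rho$, then $(\xi-a)^2/\tau\ge\rho^2/2$ on both segments. Hence $\varphi_\tau(\xi-a)\le\frac12e^{-\rho^2/4}\le\frac12\Gamma^{-5}$.

So $\partial_a^2F\le3w^\top Mw+\Gamma^{-1}\le K$ on both segments. Integrating in $\tau$ proves the first claim, and Taylor's theorem in $a$ proves the second. ∎

The next lemma shows that a large covariance makes the potential large. This surplus will pay for the bias caused by the ridge term.

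**Lemma 8 (Lower bound on the potential).** Fix $z^\star\in P$. There are a point $z^\circ\in P$ and a function $W(\Sigma)$, nondecreasing in the semidefinite order, such that for all $\theta$, $\Sigma$, $t$ and $z,z'\in P$,
$$|\langle r_t,z^\circ-z^\star\rangle|\le\frac1T,\qquad \|z-z'\|_\Sigma\le2W(\Sigma),\qquad G(\theta,\Sigma)\ge\langle\theta,z^\circ\rangle+\frac{W(\Sigma)}{3dT}.$$
Both $z^\circ$ and $W$ depend only on $P$, $z^\star$ and $T$.

*Proof.* From the compact set $P-z^\star$, choose a basis of its span with the largest absolute determinant. Pad it with zeros, and write the resulting vectors as $z_1-z^\star,\dots,z_d-z^\star$. By Cramer's rule, every point of $P-z^\star$ is a combination of these vectors with coefficients in $[-1,1]$. Set
$$W(\Sigma)=\sum_{j=1}^d\|z_j-z^\star\|_\Sigma,\qquad z^\circ=z^\star+\frac1{2dT}\sum_{j=1}^d(z_j-z^\star).$$
The first two inequalities follow directly.

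For the third, we use $\max\{\alpha,\beta\}=\frac12(\alpha+\beta)+\frac12|\alpha-\beta|$, and that $\mathbb E|c+X|\ge\mathbb E|X|$ when $X$ is symmetric. These give
$$G(\theta,\Sigma)\ge\mathbb E\max_{z\in\{z_j,z^\star\}}\langle\theta+Bg,z\rangle\ge\Big\langle\theta,\frac{z_j+z^\star}2\Big\rangle+\frac{\|z_j-z^\star\|_\Sigma}{\sqrt{2\pi}} .$$
Give each of these $d$ inequalities weight $1/(dT)$, and give $G(\theta,\Sigma)\ge\langle\theta,z^\star\rangle$ weight $1-1/T$. Adding them and using $\sqrt{2\pi}\le3$ proves the claim. ∎

### A.2 Lemmas about the reward estimator

Let $\theta_t,\Sigma_t,B_t,M_t,\widehat M_t,\Delta_t$ be the values when round $t$ reaches Step 3. Let $\mathbb E_t$ be the expectation given everything up to that moment, including $r_t$. Put $\bar z_t=\mathbb E_t[s_t]=\nabla G(\theta_t,\Sigma_t)$.

**Lemma 9 (Compression).** We have $\mathbb E_t[u^ks_t^\top]=M_tB_t^{-1}+\Xi_t$, where $\|\Xi_t\|_F\le3\sqrt d\,\Gamma^{-5}$.

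*Proof.* We first exhibit a good feasible point of program (1). For a draw $(g,s)$ with context $x$, let $\mu=\mathbb E_t[g\mid x,s]$.

Fix $x$, and fix a value of $s$ that has conditional probability $p>0$. Given $x$, the vector $g$ is still standard Gaussian. By Jensen's inequality, the corresponding value of $\mu$ satisfies
$$e^{\|\mu\|^2}\le\mathbb E_t\big[e^{\langle\mu,g\rangle}\mid x,s\big]\le\frac{e^{\|\mu\|^2/2}}{p}.$$
Thus $p\le e^{-\|\mu\|^2/2}$. Summing over the at most $N$ values of $s$ and averaging over $x$,
$$\Pr(\|\mu\|>\rho)\le Ne^{-\rho^2/2}=\Gamma^{-10}.$$

Let $\tilde u=\mu\,\mathbf 1\{\|\mu\|\le\rho\}$ and $X=(\tilde u-g)s^\top$. Then $\mathbb E_tX=-\mathbb E_t[\mathbf 1\{\|\mu\|>\rho\}\,\mu s^\top]$. Since $\mathbb E_t\|\mu\|^2\le d$, Cauchy–Schwarz gives
$$\|\mathbb E_tX\|_F\le\sqrt d\,\Gamma^{-5}.$$
Also $\mathbb E_t\langle\tilde u,g\rangle=\mathbb E_t\|\tilde u\|^2$, so $\mathbb E_t\|X\|_F^2\le\mathbb E_t\|\tilde u-g\|^2\le d$.

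The $n$ draws in Step 4 are i.i.d. Applying this construction to each gives a feasible point of (1) with expected objective at most $\sqrt d\,\Gamma^{-5}+\sqrt{d/n}$. Including the solver's tolerance, the computed solution has expected objective at most $3\sqrt d\,\Gamma^{-5}$.

The real draw has the same law as a simulated one, so $k$ is independent of the list. The solver uses only the list. Therefore
$$\mathbb E_t[u^ks_t^\top]=\mathbb E_t\Big[\frac1n\sum_iu^i(s^i)^\top\Big]=\mathbb E_t[gs^\top]+\mathbb E_t\Big[\frac1n\sum_i(u^i-g^i)(s^i)^\top\Big].$$
The first term is $M_tB_t^{-1}$ by Lemma 5. The second has Frobenius norm at most $3\sqrt d\,\Gamma^{-5}$. ∎

**Lemma 10 (Bias).** With $z^\circ$ and $W$ as in Lemma 8,
$$\sum_{t=1}^T\big|\langle\mathbb E_t\hat r_t-r_t,\ z^\circ-\bar z_t\rangle\big|\le\frac{W(\Sigma_T)}{3dT}+2D\Gamma^4\mathcal E+2 .$$

*Proof.* The noise $y_t-\langle r_t,s_t\rangle$ has mean zero given the list and $k$. By Lemma 9 and the identity $M_t=\widehat M_t-\kappa\Sigma_t-\Delta_t$,
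$$\mathbb E_t\hat r_t-r_t=B_t\widehat M_t^{-1}\big(-\kappa B_t-\Delta_tB_t^{-1}+\Xi_t\big)r_t .$$
We have $\|\widehat M_t^{-1}\|\le1/\lambda\le1$ and $\|B_t^{-1}\|\le1$. So the $t$-th summand is at most
$$D\,\|z^\circ-\bar z_t\|_{\Sigma_t}\big(\kappa\|B_t\|+\|\Delta_t\|+\|\Xi_t\|\big).$$

For the ridge term, use $\|z^\circ-\bar z_t\|_{\Sigma_t}\le2W(\Sigma_T)$ and $\kappa\|B_t\|\le5\sqrt{\kappa T}$. Its total contribution is at most
$$\frac{10\,DT^{3/2}}{\Gamma^{5/2}}\,W(\Sigma_T)\le\frac{10}{32}\cdot\frac{W(\Sigma_T)}{dT}\le\frac{W(\Sigma_T)}{3dT}.$$

For the other two terms, use $\|z^\circ-\bar z_t\|_{\Sigma_t}\le2\Gamma^4$. They contribute at most $2D\Gamma^4\mathcal E$ and $6DT\sqrt d/\Gamma\le2$, respectively. ∎

### A.3 Proof of the regret bound in Theorem 1

We follow the potential through the run. Initially $G(0,I)\le\mathbb E\|g\|\le\sqrt d$.

*Inflations.* Here $w^\top Mw\le\lambda+\|\Delta\|$. By Lemma 7, an inflation increases $G$ by at most $2\lambda/\rho^2+2\|\Delta\|$. By Lemma 6, the terms $2\lambda/\rho^2$ sum to at most $48d\iota\lambda$.

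*Updates.* Write $\hat r_t=B_tq$ with $q=y_t\widehat M_t^{-1}u^k$. Since $\widehat M_t\succeq\lambda I$ and $\|u^k\|\le\rho$,
$$\|q\|\le\frac{|y_t|\rho}\lambda\le\frac1\rho,\qquad q^\top M_tq\le q^\top\widehat M_tq+\|\Delta_t\|\le\frac{y_t^2\rho^2}\lambda+\|\Delta_t\| .$$
By Lemma 7, the update increases $G$ by at most
$$\langle\hat r_t,\bar z_t\rangle+\frac32q^\top M_tq+\frac12\|q\|^2\le\langle\hat r_t,\bar z_t\rangle+\frac{2y_t^2\rho^2}\lambda+2\|\Delta_t\| .$$

*Summation.* Fix $\pi\in\Pi$ and apply Lemma 8 with $z^\star=z(\pi)$. The final state is $(\sum_t\hat r_t,\Sigma_T)$. Comparing the upper and lower bounds on its potential gives, on every run,
$$\sum_{t=1}^T\langle\hat r_t,z^\circ-\bar z_t\rangle+\frac{W(\Sigma_T)}{3dT}\le\sqrt d+48d\iota\lambda+\frac{2\rho^2}\lambda\sum_{t=1}^Ty_t^2+2\mathcal E .$$

Take expectations. The vector $z^\circ-\bar z_t$ is determined before Step 3, so we may replace $\hat r_t$ by $\mathbb E_t\hat r_t$ and apply Lemma 10. The terms in $W(\Sigma_T)$ are bounded by Lemma 6, and they cancel:
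$$\mathbb E\sum_{t=1}^T\langle r_t,z^\circ-\bar z_t\rangle\le\sqrt d+48d\iota\lambda+\frac{2\rho^2}\lambda\,\mathbb E\sum_{t=1}^Ty_t^2+(2D\Gamma^4+2)\,\mathbb E\,\mathcal E+2 .$$

By (2), the term in $\mathcal E$ is at most $100DT\sqrt d/\Gamma\le25$. Replacing $z^\circ$ by $z^\star$ costs at most $1$. Finally, $\mathbb E_t\langle r_t,\pi(x_t)-s_t\rangle=\langle r_t,z^\star-\bar z_t\rangle$. Taking the supremum over $\pi$ proves the bound. ∎

## Appendix B. Computational Cost and Proofs of the Corollaries

**End-to-end computational cost.** By Lemma 6, the algorithm makes at most $26Tn$ draws and $O(T)$ eigendecompositions.

Equip the variables of program (1) with the Euclidean norm $(\frac1n\sum_i\|u^i\|^2)^{1/2}$. In this norm, the objective is convex and 1-Lipschitz, and the feasible set has radius $\rho$. Projection onto the feasible set rescales each $u^i$ separately. Projected subgradient descent therefore reaches accuracy $\Gamma^{-5}$ in $O(\rho^2\Gamma^{10})$ iterations, each costing $O(nd^2)$ operations. Since $\rho^2\le T$, the total time is $\mathrm{poly}(d,D,T)$. This completes the proof of Theorem 1.

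**Proof of Corollary 2.** If $T<d\iota\rho^2$, play any fixed policy. Its regret is at most $2T\le2\rho\sqrt{d\iota T}$.

Otherwise $\lambda=\rho\sqrt{T/(d\iota)}$ lies in $[\rho^2,T/(d\iota)]$, and Theorem 1 gives
$$\mathrm{Regret}(T)\le50\rho\sqrt{d\iota T}+\sqrt d+28 .$$
In this case $\rho\sqrt{d\iota T}\ge d\iota\rho^2\ge20d\log^24\ge\sqrt d+28$, which proves the first claim.

For a fixed set $\mathcal S$, it remains to arrange the norm bounds. First find the span of $\mathcal S$. To do so, query the oracle at $\pm v$ for each vector $v$ in a basis of the orthogonal complement of the actions found so far. This either finds a new independent action or certifies that none exists. Restrict to the span, which can only reduce $d$.

Next, with $O(d^2\log d)$ oracle calls, the algorithm of Awerbuch and Kleinberg (2004) finds $b_1,\dots,b_d\in\mathcal S$ such that every action is a combination of them with coefficients in $[-2,2]$. Represent an action by its coefficient vector divided by $2\sqrt d$. Represent $r_t$ by $2\sqrt d\,(\langle r_t,b_j\rangle)_{j\le d}$. This preserves rewards and the linear optimization oracle, and Assumption 1 holds with $D=2d$. ∎

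**Proof of Corollary 3.** If $T<4d\iota\rho^2$, the trivial bound $2T$ suffices. Otherwise
$$\lambda=\max\Big\{4\rho^2,\ \rho\sqrt{L^\star/(d\iota)}\Big\}$$
lies in the range allowed by Theorem 1. Since $y_t^2\le-y_t$, we have $\mathbb E\sum_ty_t^2\le L^\star+\mathrm{Regret}(T)$. We may assume the regret is nonnegative. Theorem 1 then gives
$$\mathrm{Regret}(T)\le48d\iota\lambda+\frac{2\rho^2L^\star}\lambda+\frac12\mathrm{Regret}(T)+\sqrt d+28 .$$
Rearranging yields $\mathrm{Regret}(T)=O\big(\rho\sqrt{d\iota L^\star}+d\iota\rho^2\big)$. ∎
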